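# Qualitative robustness without uniqueness: Hampel's theorem for stochastic gradient descent with logarithmic steps

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study stochastic gradient descent for smooth, possibly nonconvex losses with bounded gradient, plus a ridge penalty, at distributions where the gradient has nonsingular covariance. For one universal schedule of randomly timed, logarithmically decreasing steps, the iterates converge to a stable component of the critical set, and are qualitatively robust up to their position in that component. Neither a unique minimizer nor strict saddles are assumed. For analytic losses, the deterministic steps $(\log n)^{-a}$, $1<a<2$, suffice, and the iterates are then robust if and only if the limiting component is almost surely a point. For every monotone, nonsummable schedule decreasing faster than all powers of $\log n$, robustness fails for some smooth loss whose only stable component is a point.

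*AMS subject classifications:* Primary 62F35, 62L20; secondary 60F10, 34D10.

*Keywords and phrases:* qualitative robustness, stochastic approximation, total stability, degenerate critical points.

## 1. Qualitative robustness and ambiguity

Let $X_1,X_2,\dots$ be independent observations with distribution $P$ on a Polish space $\mathcal X$. We write $\mathcal L_P(t_n)$ for the distribution of a possibly randomized statistic $t_n$, and $\pi$ for the Prokhorov metric. The following notion is due to Hampel [10].

**Definition 1.** A procedure $t_n$ is *qualitatively robust* at $P$ if for every $\epsilon>0$ there are $\delta>0$ and $n_0$ such that $\pi(\mathcal L_P(t_n),\mathcal L_Q(t_n))<\epsilon$ whenever $\pi(P,Q)\le\delta$ and $n\ge n_0$.

For procedures obtained by evaluating a functional at the empirical distribution, Mizera [19] gave a general form of Hampel's theorem. Weak continuity of the functional implies robustness. Conversely, under a regularity condition, robustness forces the functional to be weakly continuous, and in particular *uniquely defined*. Randomizing among its several values does not help.

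This is a serious obstacle for nonconvex criteria. Consider minimizing the sample average of

$$\rho(x,\theta)=\log\bigl(1+(x-\theta)^2\bigr)+\theta^2/20, \tag{1}$$

and let $P$ give equal masses to $-3$ and $3$. The expected loss is even, and is smaller at $3$ than at $0$. Move an arbitrarily small mass from one atom to the other. With probability tending to one, every sample minimizer then lies on the side of the heavier atom, bounded away from zero. So no rule for choosing a global minimizer is robust at $P$.

In practice, such criteria are minimized by local search, very often by the stochastic gradient recursion

$$\theta_{n+1}=\theta_n-\gamma_n\psi(X_n,\theta_n),\qquad \psi=\nabla_\theta\rho, \tag{2}$$

with a fixed $\theta_1\in\mathbb R^d$ and positive, nonincreasing steps $\gamma_n\to0$. This procedure depends on the order of the data and may have a random limit, so the theory of functionals does not apply to it. Definition 1 does.

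Mizera [19] noted that the definition reaches beyond permutation-invariant procedures. He also compared it to stability for differential equations, and suggested that it might reappear in learning theory. We show that for (2) the comparison becomes a theorem: with suitable steps, stability of the gradient flow takes over the role of uniqueness. We work in the following setting.

**Definition 2.** A loss is called *smooth* if $\rho(x,\theta)=\ell(x,\theta)+\lambda|\theta|^2/2$, where $\lambda>0$, $\nabla_\theta\ell$ is bounded and jointly continuous, and the $\theta$-derivatives of $\ell$ of every order $k\ge1$ exist and are bounded on $\mathcal X\times B$ for every ball $B$. It is called *analytic* if these bounds have the form $C_B^k\,k!$. The *risk* is

$$f_P(\theta)=\int\bigl(\rho(x,\theta)-\rho(x,0)\bigr)\,P(\mathrm dx).$$

A distribution $P$ is *nondegenerate* if the covariance matrix of $\psi(X,\theta)$ under $P$ is nonsingular for every $\theta$.

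The loss (1) is analytic. Nondegeneracy can be enforced at all $P$ by *dithering*, that is, by adding to the gradients in (2) independent vectors $\xi_n$, uniform on $\{-\sigma,\sigma\}^d$ for some $\sigma>0$. This amounts to observing $(X_n,\xi_n)$ and using the loss $\rho(x,\theta)+\xi\cdot\theta$. The risk does not change.

## 2. Stability

Fix $P$ and put $f=f_P$. A *critical component* is a connected component of the compact set $\{\nabla f=0\}$. By Sard's theorem, $f$ is constant on each of them.

**Definition 3.** For $g>0$, a *$g$-trajectory* of $f$ is an absolutely continuous path $w$ with $|w'+\nabla f(w)|\le g$ almost everywhere. A critical component $K$ is *stable* if for every neighborhood $U$ of $K$ there is $g>0$ such that no $g$-trajectory starting in $K$ leaves $U$.

This is the classical stability under persistent disturbances, also called total stability; see Hahn [9]. If there are finitely many stable components, as is always the case for analytic losses, they consist of local minimizers (Lemma 2).

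**Definition 4.** The steps are *slow* if $\gamma_n\log n\to0$ and, for some $a<2$, the inequality $\gamma_n\ge(\log n)^{-a}$ holds for infinitely many $n$.

The *random staircase* consists of stages $j=1,2,\dots$. In stage $j$ the step is $\beta_j=2^{-4^j}$, and the number of iterations is uniform on $\{M_j+1,\dots,2M_j\}$, where $M_j=\lceil\exp(\beta_j^{-2/3})\rceil$. The lengths of the stages are independent of each other and of the data.

The steps $(\log(n+2))^{-a}$ with $1<a<2$ are slow. So is every realization of the staircase, which depends neither on the loss nor on the dimension.

**Theorem 1.** *Let the loss be smooth and $P$ nondegenerate. Suppose that either*

*(a) the steps are deterministic and slow, and $f_P$ has finitely many stable components; or*

*(b) the steps follow the random staircase.*

*Then the following hold.*

*(i) Under $P$, almost surely there is a stable component $K$ such that $\operatorname{dist}(\theta_n,K)\to0$.*

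*(ii) Let $\varphi:\mathbb R^d\to\mathbb R^k$ be continuous, and constant on $K$ with probability one. For every $\epsilon>0$ there is $\delta>0$ such that, whenever $\pi(P,Q)\le\delta$, the iterates $\theta_n$ under $P$ and $\theta_n'$ under $Q$ can be coupled with*

$$\mathbb P\Bigl[\sup_n|\varphi(\theta_n)-\varphi(\theta_n')|>\epsilon\Bigr]<\epsilon .$$

*In particular, $\varphi(\theta_n)$ is qualitatively robust at $P$.*

Case (b) places no condition on the critical points, which may be infinitely many and arbitrarily degenerate. One may always take $\varphi=f_P$, so the attained risk is stable over the whole infinite run. If the stable components are points, one may take $\varphi$ to be the identity.

In dimension one, an analytic risk has only finitely many critical points. This gives the following conclusion, which applies to (1).

**Corollary 1.** *For an analytic loss in dimension one, the dithered recursion with deterministic slow steps is qualitatively robust at every $P$, and converges almost surely to a strict local minimizer of $f_P$.*

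Ambiguity between separate minimizers is thus harmless. The converse says that, for analytic losses, ambiguity within the limiting component always destroys robustness.

**Theorem 2.** *Let the loss be analytic, $P$ nondegenerate, and the steps deterministic and slow. Then $\theta_n$ is qualitatively robust at $P$ if and only if the component $K$ of Theorem 1 is almost surely a single point.*

Slow steps are much larger than the customary $n^{-b}$, $0<b\le1$. The logarithmic scale cannot be avoided.

**Theorem 3.** *Let the steps be deterministic and nonincreasing, with $\sum\gamma_n=\infty$ and $\gamma_n(\log n)^a\to0$ for every $a$. Then there are a finite $\mathcal X$, a smooth loss in dimension three, a starting point, and a nondegenerate $P$ with the following properties. The only stable component of $f_P$ is its unique global minimizer, yet $\theta_n$ is not qualitatively robust at $P$.*

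## 3. Proofs

Put $A=\sup|\nabla_\theta\ell|$. Since $|\theta_{n+1}|\le|1-\lambda\gamma_n||\theta_n|+A\gamma_n$, the iterates are bounded, uniformly in the data and in the lengths of the stages. Fix a closed ball $B$ about the origin, of radius greater than $(A+2)/\lambda$, that contains their unit neighborhood. Then $\{|\nabla f_Q|\le2\}\subset B$ for every $Q$, and $g$-trajectories with $g\le1$ cannot leave $B$.

Let $L\ge1$ bound $\psi$ and its $\theta$-derivative on $\mathcal X\times B$. When $Q\to P$ weakly, the mean and covariance of $\psi(X,\theta)$ converge uniformly on $B$, because they converge pointwise and are uniformly Lipschitz. The letters $c,C$ denote positive constants that may change from line to line.

For data from $Q$, the vectors $\zeta_n=\psi(X_n,\theta_n)-\nabla f_Q(\theta_n)$ are bounded martingale differences, and

$$f_Q(\theta_{n+1})\le f_Q(\theta_n)-\gamma_n|\nabla f_Q(\theta_n)|^2-\gamma_n\nabla f_Q(\theta_n)\cdot\zeta_n+C\gamma_n^2. \tag{3}$$

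We use three facts from real analytic geometry.

**(G1)** For a compact subanalytic subset of $\mathbb R^m\times\mathbb R^d$, there is $C$ such that each fiber over a point of $\mathbb R^m$ has at most $C$ components. Any two points of one component are joined within it by a path of length at most $C$ (Teissier [23]; for the number of components, see also [4]).

**(G2)** For a compact connected subanalytic set, there are $C,\alpha>0$ such that any two of its points $x,y$ are joined within it by a path of length at most $C|x-y|^\alpha$ (Bierstone and Milman [4]).

**(G3)** Let $G\ge0$ be analytic and $G(z)=0$. The solution of $w'=-\nabla G(w)$ started sufficiently near $z$ converges to a zero of $G$. Its length tends to $0$ as the starting point tends to $z$ (Łojasiewicz [16]).

The first lemma is a form of the quantitative Sard theorem of Yomdin [24], and the argument is his.

**Lemma 1.** *Fix $\epsilon>0$. For all small $g$, the set $\{|\nabla f|\le g\}$ is covered by at most $g^{-\epsilon}$ compact sets, any two points of the same set being joined in $\{|\nabla f|\le2g\}$ by a path of length at most $1$. Consequently, $f(\{|\nabla f|\le g\})$ has Lebesgue measure at most $2g^{1-\epsilon}$.*

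*Proof.* Cover $B$ by $Cg^{-\epsilon/2}$ cubes of side $r=g^{\epsilon/(2d)}$, and fix $k>2d/\epsilon$. On each cube, the Taylor polynomial $p$ of $\nabla f$ of degree $k$ is within $Cr^{k+1}\le g/2$ of $\nabla f$. Within the cube, the set $\{|p|^2\le9g^2/4\}$ therefore lies between $\{|\nabla f|\le g\}$ and $\{|\nabla f|\le2g\}$.

Rescale to the unit cube and normalize the coefficients of the defining inequality. By (G1), the set has at most $C$ components, and the points of each are joined by paths of length at most $Cr$. These components form the cover. □

For $x\in B$, let $R_g(x)$ be the set of points reached by $g$-trajectories from $x$. Let $\operatorname{osc}_g(x)$ be the oscillation of $f$ on $R_g(x)$. A smooth path in $\{|\nabla f|<g\}$ is a $g$-trajectory if it is traversed slowly enough. Hence

$$R_g(x)\text{ contains every component of }\{|\nabla f|<g\}\text{ that it meets.} \tag{4}$$

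**Lemma 2.** *(i) For every $h>0$ there is $g>0$ such that $f$ rises by at most $h$ along any $g$-trajectory.*

*(ii) Fix $\epsilon>0$. For small $g$, every point of $R_g(x)$ is reached from $x$ by a $5g$-trajectory of duration at most $g^{-1-\epsilon}$.*

*(iii) If $g_j\to0$ and $\operatorname{osc}_{g_j}(x_j)\to0$, then every subsequential Hausdorff limit of the closures of $R_{g_j}(x_j)$ lies in one critical component.*

*(iv) For $g\le1$, the set $R_g(x)$ contains a stable component on which $f$ attains its minimum over $R_g(x)$. If there are finitely many stable components, they consist of local minimizers.*

*Proof.* (i) Along a $g$-trajectory,

$$(f\circ w)'\le-|\nabla f(w)|\bigl(|\nabla f(w)|-g\bigr).$$

Thus $|\nabla f|\le g$ at the point where a level is first reached from below. An interval of values through which $f$ rises therefore lies in $f(\{|\nabla f|\le g\})$, and Lemma 1 applies.

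(ii) Cover $\{|\nabla f|\le2g\}$ by Lemma 1, with exponent $\epsilon/3$. Follow the given trajectory until it meets a set of the cover. Go to the point of its last visit to that set along a path from Lemma 1, at speed $g$. Continue in the same way with the unused sets.

The result is a $5g$-trajectory with at most $g^{-\epsilon/3}$ shortcuts, each of duration at most $1/g$. On each remaining arc, $|\nabla f|>2g$, so $f$ decreases at rate at least $|\nabla f|^2/2$. The time that one arc spends in $\{G<|\nabla f|\le2G\}$ is at most

$$2G^{-2}\operatorname{Leb}f\bigl(B\cap\{|\nabla f|\le2G\}\bigr)\le CG^{-1-\epsilon/3}.$$

Summing over $G=2g,4g,\dots$ and over the arcs gives a total duration of at most $Cg^{-1-2\epsilon/3}$.

(iii) Such a limit is connected and forward invariant under the gradient flow, and $f$ is constant on it. Hence it consists of critical points.

(iv) Let $y$ minimize $f$ on the closure of $R_g(x)$. This closure is forward invariant, so $y$ is critical. By (4), $R_g(x)$ contains the component $U$ of $\{|\nabla f|<g\}$ that contains $y$. In particular, $f\ge f(y)$ on $U$.

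Let $K$ be the component of $\{f\le f(y)\}$ that contains $y$. The points of $K\cap U$ are local minimizers, so their limit points are critical and belong to $U$. Thus $K\cap U$ is open and closed in $K$, and $K\subset U$. Since $f$ is constant on critical components, $K$ is one of them. The components of $\{f\le f(y)+h\}$ containing $K$ decrease to $K$ as $h\downarrow0$, so $K$ is stable by (i).

Finally, suppose that there are finitely many stable components and that $x$ belongs to one of them. For small $g$, the set $R_g(x)$ meets no other, and by (4) it is a neighborhood of $x$. Hence $x$ is a local minimizer. □

The next lemma says that the recursion usually follows some $g$-trajectory. The one after it gives the probability of following a prescribed one. For nonincreasing steps with infinite sum, call an index $n$ *$g$-exceptional* if

$$\Bigl|\sum_{i=n}^m\gamma_i\zeta_i\Bigr|>c_0g\quad\text{for some $m$ with }\sum_{i=n}^m\gamma_i\le2 .$$

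Here $c_0$ is a sufficiently small constant, fixed in the following proof.

**Lemma 3.** *Let $0<g\le1$, and let the data come from $Q$ with $\sup_B|\nabla f_Q-\nabla f|\le g/2$. The index $n$ is $g$-exceptional with probability at most $2d\exp(-c_1g^2/\gamma_n)$, for a constant $c_1>0$.*

*Suppose that $\gamma_N\le c_0g$, that $|x-\theta_N|\le c_0g$, and that no index in $[N,N')$ is $g$-exceptional, where $N'\le\infty$. Put $s_m=\gamma_N+\dots+\gamma_{m-1}$. Then some $g$-trajectory $w$ of $f$ with $w(0)=x$ satisfies $|\theta_m-w(s_m)|\le g/(4L)$ for all finite $m\in[N,N']$.*

*Proof.* The first claim is the maximal Azuma–Hoeffding inequality, since the relevant $\gamma_i^2$ sum to at most $2\gamma_n$.

For the second, divide the indices from $N$ on into consecutive blocks whose steps sum to a number in $[1,2]$. On a block starting at $n$, with $S=\sum\gamma_i$ and $Z=\sum\gamma_i\zeta_i$ summed over the block, put

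$$w(s_m)=\theta_m+\sum_{i=n}^{m-1}\gamma_i\zeta_i-\frac{s_m-s_n}{S}\,Z,$$

and interpolate linearly. The definitions agree at the ends of the blocks, and the slope on $[s_m,s_{m+1}]$ is $-\nabla f_Q(\theta_m)-Z/S$. On the first block, add $(1-s/S)(x-\theta_N)$ to $w(s)$.

On $[s_m,s_{m+1}]$ we then have $|w-\theta_m|\le Cc_0g$, and so $|w'+\nabla f(w)|\le g/2+Cc_0g$. It remains to take $c_0$ small. □

**Lemma 4.** *Let $P$ be nondegenerate. There are $g_0,C>0$ such that the following holds for data from any $Q$ in a fixed neighborhood of $P$. Let $\sqrt\gamma\le g\le g_0$, and let $w$ be a $g$-trajectory of $f_Q$ on $[0,T]$. Suppose that $\gamma_m\in[\gamma/2,\gamma]$ for $n\le m\le n+2T/\gamma$. Given $\theta_n=w(0)$, with probability at least*

$$\exp\bigl(-C(1+Tg^2/\gamma)\bigr),$$

*one of these $\theta_m$ lies within $C\gamma/g$ of $w(T)$.*

*Proof.* Put $r=\gamma/g\le g$ and $s_m=\gamma_n+\dots+\gamma_{m-1}$. Consider $z_m=(\theta_m-w(s_m))/r$ up to the last $m$ with $s_m\le T$. It suffices to keep $|z_m|<4$ up to this horizon. While $|z_m|\le4$, we have

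$$z_{m+1}-z_m=-h_m\zeta_m+b_m,\qquad h_m=\gamma_m/r\in[g/2,g],$$

where $b_m$ is determined by the past and $|b_m|\le h_m(4Lr+C\gamma+g)\le Cg^2$.

The conditional covariance of $\zeta_m$ is at least $cI$. For $v(z)=e^{-D|z|^2}$ and $1\le|z_m|\le4$, Taylor's formula shows that the conditional mean increment of $v(z_m)$ is at least

$$g^2v(z_m)(cD^2-CD)-C_Dg^3 .$$

Choose $D$ large and then $g_0$ small, so that this is nonnegative. By optional stopping, from $|z|\le3$ the process reaches the unit ball or the horizon before $\{|z|\ge4\}$ with probability at least $p_0=e^{-9D}-e^{-16D}$.

From the unit ball, by Doob's inequality, it stays in $\{|z|<2\}$ for $c/g^2$ steps with probability at least $1/2$. When it leaves that set, $|z|\le3$. So each cycle of leaving and returning has conditional probability at least $p_0/2$ of staying in $\{|z|<4\}$ and either lasting $c/g^2$ steps or reaching the horizon. At most $1+CTg^2/\gamma$ such cycles are needed. □

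We shall twice use the following counting argument. Suppose that certain intervals of indices are designated as *descents*, according to the values of the iterates at their ends. Let $E_n$ be an event determined by $\theta_n$. Suppose that on $E_n$, a descent occurs within $[n,n+\nu]$ with conditional probability at least $q$. Splitting the indices by their residue modulo $\nu$ gives

$$\sum_{N<n\le N+M}\mathbb P[E_n]\le\frac\nu q\,\mathbb E\,\mathcal D, \tag{5}$$

where $\mathcal D$ is the largest number of nonoverlapping descents in $[N,N+M+\nu]$.

**Lemma 5.** *Let $P$ be nondegenerate, and fix $h>0$ and $0<\epsilon<1/2$. Let $\gamma$ be small enough, let $\log M\ge\gamma^{-1/2-\epsilon}$, and suppose that $\gamma_n\in[\gamma/2,\gamma]$ for $N\le n\le N+2M$. Then, under $P$,*

$$\frac1M\sum_{N<n\le N+M}\mathbb P\bigl[\operatorname{osc}_{\sqrt\gamma}(\theta_n)>h\bigr]\le\gamma .$$

*Proof.* Call $[n,m]$ a descent if $f(\theta_m)\le f(\theta_n)-h/2$. If $\operatorname{osc}_{\sqrt\gamma}(\theta_n)>h$, then by Lemma 2(i) some $y\in R_{\sqrt\gamma}(\theta_n)$ has $f(y)\le f(\theta_n)-3h/4$. By Lemma 2(ii), $y$ is reached by a $5\sqrt\gamma$-trajectory of duration at most $\gamma^{-1/2-\epsilon/4}$. Lemma 4 now shows that (5) applies with

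$$\nu=\lceil\gamma^{-2}\rceil,\qquad q=\exp(-\gamma^{-1/2-\epsilon/2}).$$

By Lemmas 2(i) and 3, there is $G>0$, independent of $\gamma$, with the following property. On a stretch free of $G$-exceptional indices, $f(\theta_m)$ never exceeds an earlier value by more than $h/8$. Since $f$ is bounded on $B$, such a stretch contains a bounded number of nonoverlapping descents. Counting the exceptional indices gives $\mathbb E\,\mathcal D\le C(1+Me^{-c/\gamma})$, with constants depending on $h$.

The average in question is therefore at most $C\nu q^{-1}(M^{-1}+e^{-c/\gamma})$, which is below $\gamma$ for small $\gamma$. □

Slow steps supply the windows required by Lemma 5. Suppose that $\gamma_n\ge(\log n)^{-a}$. Up to time $n$, the steps can halve only $O(\log\log n)$ times, while $[\sqrt n,n/3]$ contains at least $c\log n$ powers of $3$. As $1/a>1/2$, there are $\epsilon\in(0,1/4)$ and arbitrarily large $N$ such that

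$$\gamma_{3N}\ge\gamma_N/2,\qquad\log N\ge\gamma_N^{-1/2-2\epsilon}. \tag{6}$$

*Proof of Theorem 1.* We first find numbers $g_j\to0$ and indices $n_j\to\infty$, each bounded and independent of the data, such that

$$\operatorname{osc}_{g_j}(\theta_{n_j})\to0\quad\text{almost surely under }P, \tag{7}$$

and, for large $j$,

$$\gamma_{n_j}\le c_0g_j,\qquad\sum_{n\ge n_j}2d\exp(-c_1g_j^2/\gamma_n)\le2^{-j}. \tag{8}$$

In case (a), the union $S$ of the stable components is closed. Let $\eta>0$. By Lemma 2(iii) and (iv) and compactness, $\operatorname{osc}_g(x)\le h$ implies $\operatorname{dist}(x,S)<\eta$ once $g$ and $h$ are small. By Lemma 5 and (6), there are thus arbitrarily large $n$ with $\mathbb P[\operatorname{dist}(\theta_n,S)\ge\eta]<\eta$.

Take $g_j=1/j$. Since $\gamma_n\log n\to0$, we can choose $n_j$ satisfying (8) such that $\theta_{n_j}$ is within $g_j/(2L)$ of some $z\in S$ with probability at least $1-2^{-j}$. On this event, (4) gives $R_{g_j}(\theta_{n_j})\subset R_{g_j}(z)$. By stability, $\operatorname{osc}_{g_j}(z)\to0$ uniformly on $S$. The Borel–Cantelli lemma gives (7).

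In case (b), let $g_j=\sqrt{\beta_j}$, and let $n_j$ be the first index of stage $j+1$. Condition on the lengths of the earlier stages, and consider the recursion in which stage $j$ never ends. Then $\theta_{n_j}$ is its value at an independent time, uniform in a window of length $M_j$. For every $h>0$ and large $j$, Lemma 5 gives $\mathbb P[\operatorname{osc}_{g_j}(\theta_{n_j})>h]\le\beta_j$, which proves (7).

For $i>j$ we have $\beta_j\ge\beta_i^{1/4}$. So the sum in (8) is at most

$$C\sum_{i>j}\exp\bigl(\beta_i^{-2/3}-c_1\beta_i^{-3/4}\bigr),$$

and (8) holds as well.

The rest of the proof is common to both cases. Write $R_j=R_{g_j}(\theta_{n_j})$. By (8) and Lemma 3, almost surely for all large $j$,

$$\operatorname{dist}(\theta_n,R_j)\le g_j/(4L)\quad\text{for every }n\ge n_j. \tag{9}$$

Every limit point of $(\theta_n)$ therefore belongs to every Hausdorff limit of the closures of the $R_j$. By (7) and Lemma 2(iii), all these limits lie in a single critical component $K$. Hence $\operatorname{dist}(\theta_n,K)\to0$, and every neighborhood of $K$ contains $R_j$ for large $j$.

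By (9), $R_j$ comes within $g_j/(2L)$ of $K$, so it contains $K$ by (4). Every $g_j$-trajectory from $K$ then stays in $R_j$. Thus $K$ is stable, and (i) is proved.

For (ii), the oscillation of $\varphi$ on the $g_j$-neighborhood of $R_j$ tends to zero almost surely. Fix a large $j$ such that it exceeds $\epsilon$ with probability less than $\epsilon/4$, and such that $2^{-j}<\epsilon/4$.

If $\pi(P,Q)\le\delta$, the theorem of Strassen [22] gives a coupling of $P$ and $Q$ under which the two observations are more than $2\delta$ apart with probability at most $2\delta$. Run both recursions with the same steps, on independent copies of this pair. Finitely many iterates depend continuously on the data. So for small $\delta$, with probability greater than $1-\epsilon/4$,

$$|\theta_{n_j}-\theta_{n_j}'|\le c_0g_j,\qquad\max_{n\le n_j}|\varphi(\theta_n)-\varphi(\theta_n')|\le\epsilon .$$

We may also assume that $\sup_B|\nabla f_Q-\nabla f|\le g_j/2$. Apply Lemma 3 to each recursion, in both cases with $x=\theta_{n_j}$. By (8), except with probability $2\cdot2^{-j}$, both remain within $g_j$ of the same set $R_j$ from time $n_j$ on. This proves (ii). □

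*Proof of Theorem 2.* Sufficiency follows from Theorem 1(a). For necessity, suppose that $\theta_n$ is robust at $P$, and converges with positive probability to a stable component $K$ with more than one point.

Let $N\to\infty$ through values satisfying (6), and write $\gamma=\gamma_N$. Along a subsequence, the averages $N^{-1}\sum_{N<n\le2N}\mathcal L_P(\theta_n)$ converge weakly to some $\mu$ with $\mu(K)>0$. Choose $z\in K$ in the support of $\mu$. We shall find $Q=Q_N\to P$ and an open neighborhood $U$ of $z$ such that

$$\frac1N\sum_{N<n\le2N}\mathbb P_Q[\theta_n\in U]\to0. \tag{10}$$

This is a contradiction, because robustness makes the averages under $Q_N$ converge to $\mu$ as well.

*The perturbation.* Take points of $K\setminus\{z\}$ tending to $z$ from a limiting unit direction $e$. Put

$$\delta=\gamma^{1/2-\epsilon},\qquad Q(\mathrm dx)=\bigl(1-\delta\,e\cdot\psi(x,z)\bigr)P(\mathrm dx).$$

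As $z$ is critical, $Q$ is a probability for large $N$. Its risk is $F=f+\delta u$, where $u$ is analytic and does not depend on $N$. By nondegeneracy,

$$e\cdot\nabla u(z)=-\mathbb E_P\bigl(e\cdot\psi(X,z)\bigr)^2<0 .$$

Subtract constants so that $f(z)=u(z)=0$. Then $u<0$ at points of $K$ arbitrarily close to $z$, while $f\ge0$ near $z$ by Lemma 2(iv).

*A barrier.* Put $g=\delta\gamma^{\epsilon/2}$. By (G1), the function $F/\delta$ maps $\{|\nabla F|\le g\}$ into a bounded number of intervals of length $O(\gamma^{\epsilon/2})$. Along a further subsequence, these intervals converge to finitely many points of $[-\infty,\infty]$. Choose $a>0$ so that none of the points lies in $[-2a,0)$. For every fixed $b\in(0,a)$ and large $N$, we then have $|\nabla F|>g$ on the band $\{-2a\delta\le F\le-b\delta\}$.

Since $\gamma/g^2\to0$, inequality (3) and Hoeffding's lemma have two consequences under $Q$ while the iterates are in the band. First, $\exp(cF(\theta_n)/\gamma)$ is a supermartingale, for a small constant $c$. Second, the conditional mean decrease of $F$ in one step is at least $\gamma^2$.

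Call a passage from $\{F>-a\delta\}$ to $\{F<-2a\delta\}$ a descent. Between two descents, the iterates enter the band from below, with overshoot $O(\gamma)$, and climb above $-a\delta$ without dropping out of it. By the supermartingale property, such a climb starts at a given index with probability at most $Ce^{-ca\delta/\gamma}$. So the number of nonoverlapping descents in $[N,3N]$ satisfies

$$\mathbb E\,\mathcal D\le1+CNe^{-ca\delta/\gamma}. \tag{11}$$

*Descents from near $z$.* Let $\omega\in(0,1)$. Apply (G3) to $G=|\nabla f|^2$ and (G2) to $K$, noting that all critical points near $z$ belong to $K$. We obtain an open ball $U$ about $z$ such that each $x\in U$ is joined to $z$, within $\{|\nabla f|\le|\nabla f(x)|\}$, by a path of length at most $\omega/2$.

Shrink $U$ so that $f\ge0$ and $u>-a$ on it. Then $F>-a\delta$ on $U$. Choose $y\in K\cap U$ with $u(y)<0$, and define $b$ by $u(y)=-3b$.

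Let $E_n$ be the event that $\theta_n\in U$ and $|\nabla F(\theta_n)|\le\delta$. On $E_n$, a path of length at most $\omega$ leads from $\theta_n$ through $z$ to $y$ within $\{|\nabla f|\le C\delta\}$. Traversed at speed $\delta$, it is a $C\delta$-trajectory of $F$. By Lemma 4, with probability at least $c\,e^{-C\omega\delta/\gamma}$, the recursion comes within $C\gamma/\delta$ of $y$ in at most $\gamma^{-2}$ steps. There $F\le-3b\delta+C\gamma\le-2b\delta$.

By the two properties of the band, $F$ then falls below $-2a\delta$ within $\gamma^{-3}$ further steps, with probability tending to one. Hence (5) and (11) give

$$\frac1N\sum_{N<n\le2N}\mathbb P_Q[E_n]\le C\gamma^{-3}e^{C\omega\delta/\gamma}\bigl(N^{-1}+e^{-ca\delta/\gamma}\bigr).$$

The constants $a,c,C$ do not depend on $\omega$, and $\delta/\gamma=o(\log N)$ by (6). For small $\omega$, the right side therefore tends to zero.

Finally, summing (3) shows that the average of $\mathbb P_Q[|\nabla F(\theta_n)|>\delta]$ over the window is at most $C\delta^{-2}(\gamma+1/(N\gamma))\to0$. This proves (10). □

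*Proof of Theorem 3.* The risk will have a flat valley with a downhill exit. Its cross section changes periodically, faster and faster, and turns the noise into a drift away from the exit.

Let $P$ be uniform on $\mathcal X=\{-1,0,1\}^2\times\{-2,0,2\}$. Its covariance is $\Sigma=\operatorname{diag}(2/3,2/3,8/3)$. Denote the lower $2\times2$ block by $\Sigma_0$, and write $\theta=(s,y)\in\mathbb R\times\mathbb R^2$.

*The cross section.* We need smooth periodic symmetric matrices $H(p)$ and $D(p)$, with $H$ positive definite, and a constant $m>0$, such that

$$HD+DH=-\tfrac12H',\qquad\operatorname{tr}(\Sigma_0D)=2m. \tag{12}$$

Put

$$r=\tfrac12\sin p,\qquad J=\begin{pmatrix}\cos p&\sin p\\ \sin p&-\cos p\end{pmatrix},\qquad H_0=I+rJ .$$

Since $J^2=I$ and $JJ'=-J'J$, the first equation in (12) holds for $H_0$ and

$$D_0=-\frac r4J'-\frac{r'(J-rI)}{4(1-r^2)}=-\frac{(rJ)'}4+\frac{rr'}{4(1-r^2)}I-\frac{r^2r'}{4(1-r^2)}J .$$

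The first two terms on the right have mean zero over a period. The third contributes $r^2\cos^2p/(4(1-r^2))$ to $\operatorname{tr}(\Sigma_0D_0)$. So this trace has a positive mean, which we call $2m$. Choose a periodic $b$ with $b'\operatorname{tr}\Sigma_0/4=\operatorname{tr}(\Sigma_0D_0)-2m$. Then $H=e^bH_0$ and $D=D_0-b'I/4$ satisfy (12).

*The scales.* Let $t_n=\mathrm e+\gamma_1+\dots+\gamma_{n-1}$, so that $t_n\to\infty$ and $t_n\le Cn$. For $t\ge\mathrm e$, put

$$\chi(t)=\sup\{\gamma_n^{1/4}:t_n\ge t\},\qquad\eta(t)=\sup_{\mathrm e\le\tau\le t}\chi(\tau)(\tau/t)^{1/4},\qquad\eta_n=\eta(t_n).$$

Then $\eta$ is nonincreasing and $t^{1/4}\eta(t)$ is nondecreasing. Also $\eta(t)\le Ct^{-1/8}+\chi(\sqrt t)$, so $\eta(t)(\log t)^a\to0$ for every $a$. As $1/t_n\le C\eta_n^4$, we have

$$\gamma_n\le\eta_n^4,\qquad0\le\eta_{n+1}^{-2}-\eta_n^{-2}\le C\gamma_n\eta_n^2. \tag{13}$$

The function $k(s)=\eta(\exp(s^{-1/2}))^{1/2}$ is nondecreasing on $(0,1]$, and is $o(s^a)$ at zero for every $a$. Extend it by $k(1)$ for $s>1$ and by zero for $s\le0$. Put $\kappa(s)=\int k(s\tau)\phi(\tau)\,\mathrm d\tau$, where $\phi$ is a smooth probability density supported in $(1,2)$. Then $\kappa$ is nondecreasing, $\kappa\ge k$, and $\kappa^{(j)}(s)=O(s^{-j}k(2s))$. So $\kappa$ is smooth and vanishes to infinite order at zero.

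*The loss.* Let $\rho(x,\theta)=f(\theta)+x\cdot\theta$ and $\theta_1=0$, where

$$f(s,y)=v(s)+\frac{\kappa(s)\,y^\top H(1/s)y+|y|^4}{2(1+|y|^2)} .$$

The term containing $\kappa$ is zero for $s\le0$. The function $v$ is smooth, with $v(0)=0$ and $v'(s)-s$ bounded. Its derivative vanishes on $[0,1]\cup\{2\}$, is positive on $(2,\infty)$, and is negative elsewhere.

This loss is smooth, with $\lambda=1$, and $P$ is nondegenerate. We have $y\cdot\nabla_yf>0$ for $y\ne0$, and $y\cdot\nabla_yf\ge|y|^4$ for small $y$. The critical components are thus the segment $[0,1]\times\{0\}$, which is not stable, and the global minimizer $(2,0)$.

*Trapping.* Write $\theta_n=(s_n,y_n)$. We construct two processes that are nearly supermartingales for large $n$, as long as

$$s_n\le1\quad\text{and}\quad|y_n|^2\le\eta_n. \tag{14}$$

Conditional expectation given the past is denoted by $\mathbb E_n$.

The first process is $U_n=\exp(|y_n|^2/\eta_n^2-1/\eta_n)$. Under (14),

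$$|y_{n+1}|^2\le|y_n|^2-2\gamma_n|y_n|^4-2\gamma_n(0,y_n)\cdot X_n+C\gamma_n^2 .$$

Hoeffding's lemma and (13) give

$$\mathbb E_nU_{n+1}\le U_n\exp\bigl(-2\gamma_n|y_n|^4/\eta_n^2+C\gamma_n\eta_n\bigr).$$

If $|y_n|^2\ge\eta_n/2$, the exponent is negative. Otherwise $U_n\le e^{-1/(2\eta_n)}\le t_n^{-2}$. In both cases, $\mathbb E_nU_{n+1}\le U_n+\gamma_nt_n^{-2}$.

For the second process, let $\beta=m/\operatorname{tr}\Sigma_0$. For $s>0$, put $p=1/s$ and

$$\Phi=p+\bigl[p^4\,y^\top(D(p)-\beta I)y\bigr],\qquad V=e^{-\alpha\Phi},$$

where the brackets denote truncation to $[-1,1]$, and $\alpha>0$ is a small constant. Put $V=0$ for $s\le0$.

Suppose first that (14) holds and $s_n\ge(\log t_n)^{-2}$. Then $\kappa(s_n)\ge\sqrt{\eta_n}$, and every power of $p$, multiplied by $\sqrt{\eta_n}$, tends to zero. In particular, the truncation is inactive within one step of $\theta_n$. At $\theta_n$,

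$$\partial_sf=\tfrac12\bigl(\kappa'y^\top Hy-\kappa p^2y^\top H'y\bigr)+O(|y|^4),\qquad\nabla_yf=\kappa Hy+O(|y|^3),$$

$$\partial_s\Phi=-p^2+O(p^6|y|^2),\qquad\nabla_y\Phi=2p^4(D-\beta I)y .$$

In the scalar product of the two gradients, the terms containing $H'$ cancel by (12). The term containing $\kappa'$ is nonpositive. Therefore

$$\nabla f\cdot\nabla\Phi\le-2\beta\kappa p^4\,y^\top Hy+Cp^6|y|^4\le0 .$$

The second part of (12) gives $\frac12\operatorname{tr}(\Sigma\nabla^2\Phi)\ge(m-o(1))p^4$. The first three derivatives of $\Phi$ are $O(p^2)$, $O(p^4)$ and $O(p^{10})$, and $\nabla f=o(1)$. By Taylor's formula,

$$\mathbb E_nV(\theta_{n+1})-V(\theta_n)\le\gamma_n^2p^4V(\theta_n)\bigl(-\alpha m+C\alpha^2+o(1)\bigr)\le0$$

for small $\alpha$ and large $n$.

Suppose next that (14) holds and $s_n<(\log t_n)^{-2}$. The step then stays in $\{s<2(\log t_n)^{-2},\ |y|\le1\}$. The Lipschitz constant of $V$ there is at most

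$$C\sup\{p^6e^{-\alpha p}:p\ge(\log t_n)^2/2\}=o(t_n^{-2}).$$

So in both cases, $\mathbb E_nV(\theta_{n+1})\le V(\theta_n)+\gamma_nt_n^{-2}$.

When (14) first fails, $U_n+V(\theta_n)\ge e^{-2\alpha}$. Given $\theta_{n_0}=0$, optional stopping bounds the probability that it ever fails after $n_0$ by

$$e^{2\alpha}\Bigl(e^{-1/\eta_{n_0}}+2\sum_{n\ge n_0}\gamma_nt_n^{-2}\Bigr).$$

This is less than $1/2$ for large $n_0$. With positive probability, the first $n_0-1$ observations are zero, and then $\theta_1=\dots=\theta_{n_0}=0$. Hence

$$\mathbb P_P[s_n\le1\text{ for all }n]>0. \tag{15}$$

*Failure of robustness.* Let $Q(\mathrm dx)=(1-\delta x_1)P(\mathrm dx)$, with $0<\delta<1$. Then $f_Q=f-2\delta s/3$ has no critical point with $s\le2$. Summing (3) gives $\liminf_n\mathbb E_Q|\nabla f_Q(\theta_n)|^2=0$, and so $\liminf_n\mathbb P_Q[s_n\le2]=0$. Together with (15), this bounds $\limsup_n\pi(\mathcal L_P(\theta_n),\mathcal L_Q(\theta_n))$ from below by a positive number independent of $\delta$. □

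## 4. Final remarks

Stochastic approximation was used for robust estimation by Martin and Masreliez [17]. Hable and Christmann [8] proved qualitative robustness for penalized minimizers of convex Lipschitz losses, where the minimizer is unique. In learning theory, Hardt, Recht and Singer [11] bounded the sensitivity of (2) to one observation; for nonconvex losses, their bound grows with the number of iterations. Theorem 1 gives no rate, but it is uniform in time.

Convergence of (2) to minimizers is usually proved by assuming a negative Hessian eigenvalue at the critical points to be avoided. See Pemantle [20], Brandière and Duflo [6], and Mertikopoulos et al. [18]. When all critical points are nondegenerate, those results and the lock-in estimates of Borkar [5] offer a route to robustness with customary steps. A statement about every $P$, however, has to cover the distributions at which minimizers appear and disappear. Karatapanis [12] showed in dimension one that avoidance of degenerate critical points depends on the steps. J. Li [14] gave nonsmooth semialgebraic examples of attraction to points that are not minimizers.

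The principle that small noise selects stable sets goes back to Freidlin and Wentzell [7] and Ruelle [21]. For recursions with a constant step, it was developed by Benaïm [2], and by Azizian et al. [1] for gradient descent with finitely many critical components. Lemma 3 is a version of the pseudotrajectory estimate in Benaïm [3], and Lemma 4 is a crude large deviation lower bound. The additional ingredient here is the use of Yomdin's covering, in Lemma 2(ii), to bound the cost of an escape for an arbitrary smooth risk.

Li, Wang and Arora [15] observed that anisotropic noise can drive a persistent motion along a manifold of minimizers. The example in Theorem 3 accumulates such a motion over infinitely many periods.

Several questions remain open. We do not know whether Theorem 1(a) holds for the steps $(\log n)^{-a}$ with $a\ge2$, whether the random timing in Theorem 1(b) is needed, or whether Theorem 2 extends beyond analytic losses. At the other end of the scale, steps of order $1/\log n$ belong to the annealing regime of Kushner [13], where fixed barriers can be crossed indefinitely. We make no claim about that regime.
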